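# Outlier-Robust Non-Gaussian Component Analysis using Stein's Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-Gaussian component analysis (NGCA) one observes an isotropic random vector in $\mathbb R^n$. Its projection onto an unknown subspace $\Gamma$ is standard Gaussian and independent of its projection onto $\Gamma^\perp$. Goyal and Shetty recovered $\Gamma^\perp$ in polynomial time when the vector is subgaussian and every marginal in $\Gamma^\perp$ differs from the Gaussian in one of its first $r$ moments.

We show that the same hypotheses suffice when an adversary replaces a small constant fraction $\eta$ of the samples. Our algorithm uses $n^{O(r)}/\epsilon^2$ samples, runs in polynomial time, and has error $\epsilon+O(\eta\log(1/\eta))$ in the Frobenius distance between projections. Neither this error nor the admissible $\eta$ depends on $n$ or on the dimension of the subspace. We also show that the best error with unlimited computation is $\Theta(\eta)$, and that efficient statistical query algorithms cannot avoid the logarithm.

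## 1 Introduction

### 1.1 Motivation

NGCA [BKS+06] asks for the directions in which high-dimensional data is more than Gaussian noise. Let $X\in\mathbb R^n$ have mean zero and identity covariance. Suppose that $X=(Z,\tilde X)\in\Gamma\oplus\Gamma^\perp$, where $Z$ is standard Gaussian and independent of $\tilde X$. The coordinates of $\tilde X$ may depend on each other in any way. The task is to estimate $\Gamma^\perp$ from samples.

The covariance says nothing about $\Gamma$, so algorithms rely on finer statistics such as higher moments. Outliers are then a serious problem, since a few of them can make a noise direction look interesting or hide an interesting one. We ask whether the entire subspace can still be found efficiently, with an error controlled by the fraction of outliers rather than by the dimension.

### 1.2 Related Work

Vempala and Xiao [VX11] and Tan and Vershynin [TV18] gave algorithms that recover all of $\Gamma^\perp$ in polynomial time when its dimension is bounded. Goyal and Shetty [GS19], the work closest to ours, removed this restriction by gradient descent on relative entropy. For $K$-subgaussian data, the exponents of $n$ and $1/\epsilon$ in their main theorem grow like $K^4$. They also sketch an algorithm, suggested by a reviewer, that computes the kernel of flattened cumulant tensors.

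For one hidden direction, spectral methods use about $n^{r/2}$ samples [DH24]. Analogous bounds hold for multi-index models with a bounded number of directions [DLB25]. Statistical query (SQ) and sum-of-squares lower bounds [DKS17, DKPP24] indicate that an exponent linear in $r$ is necessary. All the algorithms above assume uncorrupted samples.

**Robust estimation.** Filtering algorithms [DKK+16, DK23] estimate Gaussian means and covariances with dimension-independent error. Sum-of-squares methods [KS17, HL18, KSS18] extend this to higher moments, and they apply to every subgaussian distribution by [DHPT24]. The resulting moment estimates are accurate one direction at a time. They need not be accurate in the norm of the flattened tensor, which is what the cumulant algorithm uses. Robust algorithms for independent component analysis [KS17, JKV23] require independent coordinates. We know of no earlier dimension-independent guarantee for NGCA with outliers and a non-Gaussian subspace of arbitrary dimension.

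**Borrowed ideas.** Stein's identity was used for NGCA in [BKS+06]. Fisher information matrices and score functions were used in [HuL10, SNS16], and trigonometric weights in [GVX14]. Our filter is the standard one [DK23], and the alternation between filtering and re-estimation follows the covariance algorithm of [DKK+16]. Lemma 7.1 is a moment version of the theorem on typical projections of Sudakov [Sud78] and Diaconis and Freedman [DF84]. The SQ lower bound adapts the moment-matching construction of [DKS17].

### 1.3 Our Contribution

We strengthen the main theorem of [GS19], keeping its hypotheses and its distance between subspaces. Let $D$ be the size of the moment gap.

- The algorithm tolerates a constant fraction $\eta$ of adversarially replaced samples, at the price of an additional error $O(\eta\log(1/\eta))$ (Theorem 9.1).
- The sample size is $n^{O(r)}/\epsilon^2$. For fixed $r$, all hidden factors are polynomial in $K/D$, so $K$ no longer appears in an exponent.
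- The dependence on $\eta$ matches an SQ lower bound, while the optimal error without computational limits is $\Theta(\eta)$ (Theorem 9.2).

There are two main new ingredients. The first is that a polynomial version of the Fisher information matrix separates $\Gamma$ from $\Gamma^\perp$ even on corrupted data. The second is structural: a constant number of bounded functions, multiplied by affine functions, detect every direction of $\Gamma^\perp$, however large its dimension.

We do not optimize the exponent $O(r)$ or the polynomial in $K/D$. With outliers, isotropy is a real assumption, because exact whitening is unavailable. Also, some distributions satisfy the hypothesis of [GS19] only with $D$ decreasing in $\dim\Gamma^\perp$. Product distributions are an example, and for them our bounds inherit that dependence.

### 1.4 Organization of the Paper

Section 2 fixes the model, Section 3 gives the algorithm, and Section 4 outlines its analysis. Section 5 treats the filter and Section 6 the initial estimate. Section 7 constructs the test functions and Section 8 analyzes the refinement. Section 9 contains the main theorem. The appendices prove the statements about optimality.

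## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $M_j$ is the $j$th moment of $\mathcal N(0,1)$. Let $P_V$ be the orthogonal projection onto $V$, and set $d(V,W)=\|P_V-P_W\|_F$. Throughout,
$$P=P_{\Gamma^\perp},\qquad Q=I-P,\qquad m=\dim\Gamma^\perp .$$
Any orthogonal projection $P'$ of rank $m$ satisfies
$$\|P'-P\|=\|QP'\|,\qquad \|P'-P\|_F=\sqrt2\,\|QP'\|_F. \tag{1}$$

**Definition 2.1 (Isotropic NGCA).** Let $r\ge3$, $K\ge1$ and $0<D\le1$. An isotropic $X\in\mathbb R^n$ is an *$(r,K,D)$-instance* with Gaussian subspace $\Gamma$ if:

- $QX$ is standard Gaussian on $\Gamma$ and independent of $PX$;
- $\|u\cdot X\|_p\le K\sqrt p$ for all unit $u$ and all $p\ge1$;
- every unit $v\in\Gamma^\perp$ has *moment gap* $\max_{j\le r}|\mathbb E(v\cdot X)^j-M_j|\ge D$.

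These are the hypotheses of [GS19], up to absolute factors in $K$ and $D$.

**Definition 2.2 (Corrupted sample).** Let $X_1,\dots,X_N$ be independent copies of $X$. An adversary sees them all, picks a set $\mathcal O$ of at most $\eta N$ indices, and replaces those points arbitrarily. The result $x_1,\dots,x_N$ is an *$\eta$-corrupted sample*.

We write $A\lesssim B$ if $A\le(2K/D)^{c(r)}B$, where $c(r)$ depends only on $r$. A *constant* is a number $c>0$ with $c\lesssim1$ and $1/c\lesssim1$. In Sections 3–8 we assume $0<\eta\le\eta_0$, where $\eta_0$ is a small constant chosen after all the others. We put
$$\delta=\eta\log(1/\eta).$$

For a smooth $\psi$ such that $\psi$ and $\nabla\psi$ grow at most polynomially, define
$$L_u\psi=(u\cdot x)\psi-\partial_u\psi,\qquad S(\psi)=\mathbb E[X\psi(X)-\nabla\psi(X)].$$
Thus $u\cdot S(\psi)=\mathbb E\,L_u\psi(X)$.

**Lemma 2.3.** We have $S(\psi)\in\Gamma^\perp$. For every unit $v\in\Gamma^\perp$ there is $d<r$ such that $|v\cdot S((v\cdot x)^d)|\ge\gamma:=D/r!$.

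*Proof.* The first statement is Gaussian integration by parts along $\Gamma$. For the second, let $e_j=\mathbb E(v\cdot X)^j-M_j$. Then $e_1=e_2=0$, and $v\cdot S((v\cdot x)^{j-1})=e_j-(j-1)e_{j-2}$ for $j\ge3$. If these differences were all smaller than $\gamma$ in absolute value, induction would give $|e_j|<j!\,\gamma\le D$ for every $j\le r$. ∎

We use two results from the literature.

**Theorem 2.4** ([DHPT24, Theorem 1.6]). There is an absolute $C_0$ such that the following holds. If $X$ is centered and $\|u\cdot X\|_p\le K\sqrt p$ for all unit $u$ and all $p\ge1$, then $(C_0K^2r)^r|v|^{2r}-\mathbb E(v\cdot X)^{2r}$ is a sum of squares of polynomials in $v$.

**Fact 2.5** ([vdV98, Example 19.7 and Corollary 19.35]). Let $\theta$ range over a subset of the unit ball of $\mathbb R^p$. Suppose that $|F_\theta|\le U$ and $|F_\theta-F_{\theta'}|\le U|\theta-\theta'|$ pointwise. Then
$$\mathbb E\sup_\theta\Big|\frac1N\sum_jF_\theta(X_j)-\mathbb EF_\theta(X)\Big|=O\big(\|U(X)\|_2\sqrt{p/N}\big).$$

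## 3 The Algorithm

The algorithm maintains weights $w\in[0,1]^N$ and works with the averages $\mathbb E_wF=N^{-1}\sum_jw_jF(x_j)$. Weights change only through the following procedure, in which $\mathcal F$ is a family of nonnegative functions.

**Algorithm 1: Filter$(\mathcal F,b,\beta)$**

1. Find $\tau\in\mathcal F$ maximizing $\mathbb E_w\tau$ to within $\beta$. If $\mathbb E_w\tau\le b+3\beta$, stop.
2. Sort the indices of positive weight by decreasing $\tau(x_j)$. Let $\mathcal I$ be the shortest initial segment of total weight at least $2\eta N$.
3. For $j\in\mathcal I$, multiply $w_j$ by $1-\tau(x_j)/\max_{i\in\mathcal I}\tau(x_i)$. Return to step 1.

We use three families.

- $\mathcal F_1$ consists of the functions $x\mapsto\tilde{\mathbb E}_v(v\cdot x)^{2r}$. Here $\tilde{\mathbb E}_v$ is any linear functional on forms of degree $2r$ in $v$ that is nonnegative on squares and has $\tilde{\mathbb E}_v|v|^{2r}=1$. This family contains $(u\cdot x)^{2r}$ for every unit $u$.
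- $\mathcal F_2$ consists of the functions $(u\cdot x)^2$ with $|u|=1$.
- $\mathcal F_3(\hat P)$, for a projection $\hat P$, consists of the functions $(x^TBx)^2$ with $B=(I-\hat P)B\hat P$ and $\|B\|_F=1$.

Step 1 is a semidefinite program of size $n^{O(r)}$ for $\mathcal F_1$, and an eigenvalue problem for the other two families.

For a polynomial $\psi$ of degree less than $r$, put
$$q_\psi(x)=\sum_{j=0}^{r-1}\|\nabla^j\psi(x)\|_F^2,\qquad G(\psi)=q_\psi(0)+\mathbb E_wq_\psi .$$
The *Fisher matrix* $J$ is the symmetric matrix defined by
$$u^TJu=\max_{G(\psi)\le1}(\mathbb E_wL_u\psi)^2 .$$
Since $G$ is a positive definite quadratic form and $\mathbb E_wL_u\psi$ is bilinear in $(u,\psi)$, computing $J$ takes one matrix inversion.

Finally, let $\phi_R(y)=R\sin(y/R)$. For a unit vector $a$ and a function $f$, define
$$\hat T_a=\mathbb E_w[((a\cdot x)^2-1)xx^T]-2aa^T,\qquad h_f(x)=(xf-\nabla f)(1,x^T)-f\cdot(0,I).$$
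The matrix $h_f(x)$ has size $n\times(n+1)$. The constants $C,\lambda,\alpha,R,C_1$ below are fixed in the analysis, in this order.

**Algorithm 2: Full Algorithm**

1. Set all weights to $1$. Run Filter$(\mathcal F_1,0,C)$ and then Filter$(\mathcal F_2,1,C\delta)$.
2. Let $V$ be the span of the eigenvectors of $J$ with eigenvalue at least $\lambda$. If $V$ is $\{0\}$ or $\mathbb R^n$, return it.
3. Start with an empty list $\mathcal A$, and write $A=\sum_{a\in\mathcal A}\hat T_a^2$. While some unit $a\in V$ orthogonal to $\mathcal A$ has $a^TAa\le\alpha^2$, append it to $\mathcal A$.
4. Let $U\subseteq V$ be spanned by the eigenvectors of the compression of $A$ to $V$ with eigenvalue at most $\alpha^2$. Let $\mathcal L$ consist of $\mathcal A$ and an orthonormal basis of $U$. Let $\mathcal W$ be the set of products $\prod_{i=1}^d\phi_R(a_i\cdot x)$ with $0\le d<r$ and $a_i\in\mathcal L$, repetitions allowed.
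5. Set $\hat P=P_V$ and $s=\sqrt n$. Repeat the following $\lceil\log_2(\sqrt n/\delta)\rceil$ times.
   - Run Filter$\big(\mathcal F_3(\hat P),1,C(s+s^2+\eta\log^2(1/\eta))\big)$.
   - Form $\hat H$ by placing the matrices $(\mathbb E_wh_f)\,\mathrm{diag}(1,\hat P)$, $f\in\mathcal W$, side by side.
   - Replace $\hat P$ by the projection onto the top $\dim V$ left singular vectors of $\hat H$, and $s$ by $s/2+C_1\delta$.
6. Return the range of $\hat P$.

As usual, we treat arithmetic and eigendecompositions as exact.

## 4 Proof Sketch

By Lemma 2.3, the vectors $S(\psi)$ span $\Gamma^\perp$. The difficulty is to find functions $\psi$ whose vectors span it stably and can be estimated despite the outliers.

We begin with all polynomials of degree less than $r$. A polynomial may be concentrated on the points that the adversary deleted, so we cannot expect to estimate $J$. However, we only need $J$ to be large on $\Gamma^\perp$ and small on $\Gamma$. For the latter, we truncate $\psi$ together with its derivatives and apply Stein's identity to the truncated function.

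**Theorem 4.1** (informal statement of Theorem 6.1). The subspace $V$ has the right dimension, and all its principal angles with $\Gamma^\perp$ are small.

The Frobenius error may still grow like $\sqrt n$. To reduce it to nearly linear in $\eta$, we pass to test functions of linear growth. If the squares of many orthogonal marginals were nearly uncorrelated, a random combination of these marginals would be nearly Gaussian. The moment gap forbids this. Hence a few squares $(a\cdot x)^2$ detect everything outside a subspace $U$ of constant dimension, and functions on $U$ detect the rest.

**Theorem 4.2** (informal statement of Theorem 7.2). The set $\mathcal W$ has constant size. Every direction of $\Gamma^\perp$ is detected by an element of $\mathcal W$ times an affine function.

The main term left to estimate is a bounded function times $Z\tilde X^T$. As a vector, $Z\tilde X^T$ has identity covariance, whatever the law of $\tilde X$. This is the situation in which a filter gives a nearly linear Frobenius error. We can form this product only approximately, using $\hat P$, but the approximation improves in every round.

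**Theorem 4.3** (informal statement of Theorem 8.2). Each round of step 5 halves the bound on the Frobenius error, up to an additive $O(\delta)$.

## 5 Analysis of the Filter

Write $\hat{\mathbb E}F=N^{-1}\sum_jF(X_j)$ for the average over the clean sample. Call $c\in[0,1]^N$ *light* if $\sum_jc_j\le3\eta N$. For a polynomial $\psi$ of degree less than $r$ and a unit vector $u$, define
$$\rho^2=\sum_{j=0}^{r-1}(\partial_u^j\psi)^2,\qquad \psi_u=\frac{\psi}{1+\eta\rho^2}. \tag{2}$$

**Lemma 5.1.** There is $N_0\lesssim n^{O(r)}/\delta^2$ such that, for $N\ge N_0$, the following hold with probability at least $1-1/(10n^2)$.

(a) $\|(\hat{\mathbb E}-\mathbb E)x^{\otimes j}\|_F\le\delta$ for $j\le2r$.

(b) $\|(\hat{\mathbb E}-\mathbb E)e^{i\omega\cdot x}x^{\otimes j}\|_F\le\delta$ for $|\omega|\le1$ and $0\le j\le2$.

(c) $|\hat{\mathbb E}L_u\psi_u|\le\delta$ for all unit $u\in\Gamma$ and all $\psi$ with $q_\psi(0)\le1$.

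(d) For all light $c$, all unit $u$ and all $B$ with $\|B\|_F\le1$,
$$\frac1N\sum_jc_j(u\cdot X_j)^2\lesssim\delta,\qquad \frac1N\sum_jc_j(X_j^TQBPX_j)^2\lesssim\eta\log^2(1/\eta).$$

*Proof.* Take the tensors in (a) and (b) entry by entry. Each function class in (a)–(c) then has $n^{O(r)}$ parameters, up to a constant factor. After rescaling the parameters, it satisfies Fact 2.5 with $U(x)\lesssim(n+|x|)^{O(r)}$. For (c) this bound is uniform in $\eta$, because the denominator in (2) is at least one. The expectation in (c) is zero by Lemma 2.3. Markov's inequality and a union bound give (a)–(c).

For (d), let $p=2+\log(1/\eta)$ and $g(x)=x^TQBPx$. Given $PX$, the variable $g(X)$ is a centered Gaussian with variance $|QBPX|^2$. The singular value decomposition and Minkowski's inequality give $\big\||QBPX|^2\big\|_{p/2}\le K^2p$. Hence $\|g(X)\|_p\le Kp$. With $t=(eKp)^2$,
$$\mathbb E(g^2-t)_+\le t^{1-p/2}\,\mathbb E|g|^p\le te^{-p}\le t\eta .$$
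Fact 2.5 applies as above and gives $\hat{\mathbb E}(g^2-t)_+\le t\eta+\delta$ for all $B$ simultaneously. Therefore $N^{-1}\sum_jc_jg(X_j)^2\le4t\eta+\delta$. The same argument with $g=u\cdot x$ and $t=e^2K^2p$ proves the first bound. ∎

From now on we assume (a)–(d), and the rest of the analysis is deterministic. We take $N_0\ge\delta^{-2}$, so that $\eta N\ge1$.

Call $w$ *valid* if $\sum_{j\notin\mathcal O}(1-w_j)\le\sum_{j\in\mathcal O}(1-w_j)$. For valid $w$, define a positive measure $\nu$ by
$$\nu(F)=\frac1N\sum_{j\in\mathcal O}w_jF(x_j)+\frac1N\Big(\sum_{j\in\mathcal O}F(X_j)+\sum_{j\notin\mathcal O}(1-w_j)F(X_j)\Big).$$
The first term accounts for the surviving outliers and the second for the missing clean points. The coefficients in the second term are light. Moreover,
$$\nu(1)\le3\eta,\qquad|\mathbb E_wF-\hat{\mathbb E}F|\le\nu(|F|). \tag{3}$$

Say that $\mathcal F$ is *$(b,\beta)$-stable* if every $\tau\in\mathcal F$ satisfies $|\hat{\mathbb E}\tau-b|\le\beta$, and $N^{-1}\sum_jc_j\tau(X_j)\le\beta$ for all light $c$.

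**Lemma 5.2.** Suppose that $w$ is valid and $\mathcal F$ is $(b,\beta)$-stable. Then Filter$(\mathcal F,b,\beta)$ stops after at most $N$ updates, with valid weights. These weights, and all smaller valid weights, satisfy $\nu(\tau)\le7\beta$ for every $\tau\in\mathcal F$.

*Proof.* Call the contribution of a set of indices to $\mathbb E_w\tau$ its *score*. Consider an update. The inliers have score at most $b+\beta$, so $\mathcal O$ has score more than $2\beta$.

The weight of $\mathcal I$ lies between $2\eta N$ and $3\eta N$. Hence $\mathcal I\setminus\mathcal O$ has weight at least $\eta N$ and score at most $\beta$. The set $\mathcal O\setminus\mathcal I$ has no more weight and no larger values of $\tau$, so its score is also at most $\beta$. Thus $\mathcal I\cap\mathcal O$ has a larger score than $\mathcal I\setminus\mathcal O$. Weight is removed from $\mathcal I$ in proportion to score, so validity is preserved. Each update sets a positive weight to zero.

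At termination, $\mathbb E_w\tau\le b+4\beta$ for every $\tau$, and the inliers have score at least $b-2\beta$. So the first term of $\nu(\tau)$ is at most $6\beta$, and it can only decrease with the weights. The second term is at most $\beta$ for all valid weights. ∎

By Lemma 5.1(a), the polynomial $\delta|v|^{2r}-(\hat{\mathbb E}-\mathbb E)(v\cdot x)^{2r}$ is a positive semidefinite quadratic form in $v^{\otimes r}$. Together with Theorem 2.4, this shows that $\mathcal F_1$ is $(0,C)$-stable for a large constant $C$. By (a) and (d), $\mathcal F_2$ is $(1,C\delta)$-stable. So after step 1, for as long as the weights remain valid, every unit $u$ satisfies
$$\nu((u\cdot x)^{2r})\lesssim1,\qquad\mathbb E_w(u\cdot x)^{2r}\lesssim1,\qquad\nu((u\cdot x)^2)\lesssim\delta. \tag{4}$$

Write $\Delta F=\mathbb E_wF-\mathbb EF(X)$. If $F$ is a product of $j\le2r$ unit linear forms, then Hölder's inequality and (a) give
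$$\nu(|F|)\lesssim\eta^{1-j/(2r)},\qquad|\Delta F|\lesssim\delta+\eta^{1-j/(2r)}. \tag{5}$$
In particular, $|\Delta F|\lesssim\eta^{1/3}$ when $j\le\max(r,4)$.

## 6 From Fisher Information to Small Angles

**Theorem 6.1.** For a suitable constant $\lambda$, step 2 finds $V$ with $\dim V=m$ and $\|P_V-P\|\lesssim\eta^{1/4}$.

*Proof.* Let $v\in\Gamma^\perp$ be a unit vector, and let $\psi=(v\cdot x)^d$ be given by Lemma 2.3. By (4), $G(\psi)\lesssim1$. By (5), $|\mathbb E_wL_v\psi|\ge\gamma/2$. Hence $v^TJv\ge\lambda$ for some constant $\lambda$.

Now let $u\in\Gamma$ be a unit vector and let $G(\psi)\le1$. In the notation of (2), we have $\rho^2\le q_\psi$, so $\mathbb E_w\rho^2\le1$. Put $\chi=1/(1+\eta\rho^2)$, so that $\psi_u=\chi\psi$. Since $\partial_u^r\psi=0$, Cauchy–Schwarz gives $|\partial_u\rho^2|\le2\rho^2$. It follows that $|\partial_u\chi|\le2\chi(1-\chi)$. Therefore
$$|\psi_u|+|\partial_u\psi_u|\le4\chi\rho\le2\eta^{-1/2},$$
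$$|\psi-\psi_u|+|\partial_u(\psi-\psi_u)|\le4(1-\chi)\rho\le4\eta^{1/4}\rho^{3/2}.$$
The last step uses $t/(1+t)\le t^{1/4}$ with $t=\eta\rho^2$.

By the first bound, Lemma 5.1(c), (3) and (5),
$$|\mathbb E_wL_u\psi_u|\le\delta+2\eta^{-1/2}\,\nu(1+|u\cdot x|)\lesssim\eta^{1/4}.$$
By the second bound, Hölder's inequality and (4),
$$|\mathbb E_wL_u(\psi-\psi_u)|\le4\eta^{1/4}(\mathbb E_w\rho^2)^{3/4}\big(\mathbb E_w(1+|u\cdot x|)^4\big)^{1/4}\lesssim\eta^{1/4}.$$
Thus $u^TJu\lesssim\eta^{1/2}$.

By the min-max principle, exactly $m$ eigenvalues of $J$ are at least $\lambda$. Since $J\succeq0$, we have $\lambda|P_Vu|^2\le u^TJu\lesssim\eta^{1/2}$ for every unit $u\in\Gamma$. Now apply (1). ∎

This settles the cases $m=0$ and $m=n$. In the next two sections, $0<m<n$.

## 7 Finding a Few Bounded Test Functions

The maps $v\mapsto\mathbb E(v\cdot X)^j$, $j\le r$, have Lipschitz constant $\lesssim1$ on the unit ball. By Theorem 6.1, every unit vector of $V$ therefore has moment gap at least $D/2$.

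**Lemma 7.1.** There are constants $k\in\mathbb N$ and $\alpha$ such that any orthonormal $a_1,\dots,a_k\in V$ contain a pair $i\ne j$ with
$$\mathrm{Cov}\big((a_i\cdot X)^2,(a_j\cdot X)^2\big)>2\alpha .$$

*Proof.* The implied factors in this proof do not depend on $k\ge2$ or on $\alpha$. Suppose that all these covariances are at most $2\alpha$. Let $Y=(a_i\cdot X)_{i\le k}$ and $\zeta=|Y|^2/k$. Then $\mathbb E\zeta=1$, $\|\zeta\|_{2r}\lesssim1$ and $\mathrm{Var}\,\zeta\lesssim1/k+\alpha$.

Let $\theta$ be uniform on $\mathbb S^{k-1}$, and put $\mu_j(\theta)=\mathbb E_Y(\theta\cdot Y)^j$ for $j\le r$. This function has Lipschitz constant $\lesssim1$, so the Poincaré inequality on the sphere gives $\mathrm{Var}_\theta\,\mu_j\lesssim1/k$. For odd $j$, its mean is $0=M_j$. For $j=2l$, its mean is
$$M_j\;\mathbb E\zeta^l\;\prod_{i=0}^{l-1}\frac{k}{k+2i}.$$
Cauchy–Schwarz gives $|\mathbb E\zeta^l-1|\lesssim\sqrt{\mathrm{Var}\,\zeta}$. Since $\sum_i\theta_ia_i$ is a unit vector of $V$, we obtain
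$$\frac{D^2}{4}\le\mathbb E_\theta\sum_{j\le r}(\mu_j(\theta)-M_j)^2\lesssim\frac1k+\alpha .$$
This is false when $k$ is a large constant and $\alpha$ is a small one. ∎

Let $p=\prod_{i\le d}(a_i\cdot x)$ with unit vectors $a_i$ and $d<r$, and let $f_p=\prod_{i\le d}\phi_R(a_i\cdot x)$. We have
$$|\phi_R(y)|\le|y|,\qquad|\phi_R(y)-y|\le|y|^3/R^2,\qquad|\phi_R'(y)|\le1,\qquad|\phi_R'(y)-1|\le y^2/R^2 .$$
Replace one factor at a time. If $\ell$ is $1$ or a unit linear form, this gives
$$|S(f_p\ell)-S(p\ell)|\lesssim R^{-2}, \tag{6}$$
with an implied factor independent of $R$.

**Theorem 7.2.** There are constants $R\ge r$ and $\kappa$ with the following properties. We have $|\mathcal W|\lesssim1$. For every unit $u\in\Gamma^\perp$ there is $f\in\mathcal W$ such that
$$|u\cdot S(f\ell)|\ge\kappa,$$
where either $\ell=1$ or $\ell=b\cdot x$ for a unit vector $b\in\Gamma^\perp$.

*Proof.* Let $T_a=\mathbb E[((a\cdot X)^2-1)XX^T]-2aa^T$. By (5), $\|\hat T_a-T_a\|\lesssim\eta^{1/3}$ for all unit $a$. If $a'$ is appended to $\mathcal A$ after $a$, then
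$$\mathrm{Cov}\big((a\cdot X)^2,(a'\cdot X)^2\big)=a'^TT_aa'\le|\hat T_aa'|+\|\hat T_a-T_a\|\le2\alpha .$$
Lemma 7.1 gives $|\mathcal A|<k$. By the stopping rule, no unit vector of $U$ is orthogonal to $\mathcal A$, so $\dim U\le|\mathcal A|$. Hence $|\mathcal W|\le(2k)^r\lesssim1$.

By (6), it suffices to prove the second assertion with a monomial $p$ in place of $f$, and then to take $R$ large. Here $p$ must have degree less than $r$ in the forms $a\cdot x$, $a\in\mathcal L$. Isotropy gives the identity
$$T_ab=S\big((a\cdot x)^2(b\cdot x)\big),$$
so the symmetric matrix $T_a$ has its range in $\Gamma^\perp$. Let $\xi$ be a small constant.

*Case 1: $|T_au|\ge\xi$ for some $a\in\mathcal A$.* Take $b=T_au/|T_au|\in\Gamma^\perp$, $\ell=b\cdot x$ and $p=(a\cdot x)^2$. Then $u\cdot S(p\ell)=|T_au|\ge\xi$.

*Case 2: $|T_au|<\xi$ for all $a\in\mathcal A$.* Let $u'=P_Vu$ and $v=P_Uu$. Theorem 6.1 gives $|u-u'|\lesssim\eta^{1/4}$. By the definition of $U$,
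$$\alpha^2|u'-v|^2\le\sum_{a\in\mathcal A}|\hat T_au'|^2\lesssim(\xi+\eta^{1/4})^2 .$$
So $|u-v|\lesssim\xi+\eta^{1/4}$. Choose $d$ for $u$ by Lemma 2.3. The map $v\mapsto u\cdot S((v\cdot x)^d)$ has Lipschitz constant $\lesssim1$ on the unit ball. For $\xi$ small enough we therefore have $|u\cdot S((v\cdot x)^d)|\ge\gamma/2$.

Expand $(v\cdot x)^d$ in the chosen basis of $U$. The absolute values of the coefficients sum to at most $k^{r/2}$. Some monomial $p$ thus satisfies $|u\cdot S(p)|\ge\gamma k^{-r/2}/2$. ∎

## 8 Analysis of the Refinement Rounds

Fix a projection $\hat P$ of rank $m$ with $\|\hat P-P\|_F\le s$. Put $\hat Q=I-\hat P$ and $\beta=C(s+s^2+\eta\log^2(1/\eta))$. We do not assume that $s$ is small.

**Lemma 8.1.** If the constant $C$ is large enough, $\mathcal F_3(\hat P)$ is $(1,\beta)$-stable.

*Proof.* Let $B=\hat QB\hat P$ with $\|B\|_F=1$. The matrix
$$B-QBP=(\hat Q-Q)B+QB(\hat P-P)$$
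has trace norm at most $2s$. Write $x^TBx=g+e$, where $g=x^TQBPx$. The singular value decomposition expresses $e$ as a combination of products of two unit linear forms, with nonnegative coefficients summing to at most $2s$. By Minkowski's inequality and Lemma 5.1(a), $\hat{\mathbb E}e^2\lesssim s^2$.

Independence and isotropy give $\mathbb Eg^2=\|QBP\|_F^2\in[1-4s,1]$. Lemma 5.1(a) gives $|\hat{\mathbb E}g^2-\mathbb Eg^2|\le\delta$. By Cauchy–Schwarz,
$$|\hat{\mathbb E}(g+e)^2-1|\lesssim\delta+s+s^2 .$$
The bound for light coefficients follows from $(g+e)^2\le2g^2+2e^2$ and Lemma 5.1(d). ∎

**Theorem 8.2.** There are constants $c_1$ and $C_1$ such that the following holds. Suppose that a round of step 5 starts with valid weights and with $\hat P$ as above, and that $\|\hat P-P\|\le c_1$. Then it ends with valid weights and a projection $P'$ of rank $m$ such that
$$\|P'-P\|\le c_1,\qquad\|P'-P\|_F\le s/2+C_1\delta .$$

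*Proof.* By Lemmas 5.2 and 8.1, the new weights are valid and $\nu(\tau)\le7\beta$ on $\mathcal F_3(\hat P)$. The bounds (4) continue to hold.

*The population matrix.* Let $\Pi=\mathrm{diag}(1,\hat P)$, and form $H$ from the blocks $(\mathbb Eh_f)\Pi$, $f\in\mathcal W$. The matrix $\mathbb Eh_f$ maps $(t,b)$ to $S(f\cdot(t+b\cdot x))$. Hence $QH=0$.

Every $f\in\mathcal W$ satisfies $|f|+|\nabla f|\lesssim1$ pointwise, so $\|\mathbb Eh_f\|\lesssim1$. For a unit vector $b\in\Gamma^\perp$ we have $|\hat Pb-b|\le c_1$. If $c_1$ is small enough, Theorem 7.2 therefore gives $|H^Tu|\ge\kappa/2$ for all unit $u\in\Gamma^\perp$. So the $m$th singular value of $H$ is at least $\kappa/2$.

*The error in operator norm.* Since $R\ge r$, each $f\in\mathcal W$ is a combination of functions $e^{i\omega\cdot x}$ with $|\omega|\le1$. The absolute values of its coefficients have sum $\lesssim1$. We apply Lemma 5.1(b) to $\hat{\mathbb E}-\mathbb E$, and (3) and the last bound of (4) to $\mathbb E_w-\hat{\mathbb E}$. This gives
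$$|\Delta f|+|\Delta(fx)|+\|\Delta(fxx^T)\|+\|\Delta(\nabla f\,(1,x^T))\|\lesssim\delta. \tag{7}$$
Thus $\|\hat H-H\|\lesssim\delta$, and the $m$th singular value of $\hat H$ is at least $\kappa/4$. Consequently $P'=\hat HW$ for a matrix $W$ with $\|W\|\le4/\kappa$. Using (1) and $QH=0$, we get
$$\|P'-P\|\lesssim\delta,\qquad\|P'-P\|_F\lesssim\|Q(\hat H-H)\|_F. \tag{8}$$
The first bound is at most $c_1$ when $\eta_0$ is small.

*The error in Frobenius norm.* The block of $Q(\hat H-H)$ belonging to $f$ is
$$\big(Q\Delta(fx),\;Q\Delta(fxx^T)\hat P\big)-Q\,\Delta(\nabla f\,(1,x^T))\,\Pi-(\Delta f)(0,Q\hat P).$$
By (7), the vector $Q\Delta(fx)$ has norm $\lesssim\delta$. The gradient of $f$ lies in a fixed subspace of dimension less than $r$. So the middle matrix has rank less than $r$, and hence Frobenius norm $\lesssim\delta$. The last matrix has Frobenius norm $\lesssim\delta s$. Also,
$$\|(Q-\hat Q)\Delta(fxx^T)\hat P\|_F\le s\,\|\Delta(fxx^T)\|\lesssim\delta s .$$

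One term remains. Taking the supremum over $B=\hat QB\hat P$ with $\|B\|_F=1$, we have
$$\|\hat Q\Delta(fxx^T)\hat P\|_F=\sup_B\Delta(f\,x^TBx)\lesssim\delta+\sup_B\nu(|x^TBx|)\le\delta+\sqrt{21\eta\beta}.$$
Here we used Lemma 5.1(b), (3) and Cauchy–Schwarz. Summing over $\mathcal W$ and applying (8), we find a constant $C'$ with
$$\|P'-P\|_F\le C'\big(\delta+(\delta+\sqrt\eta)s+\sqrt{\eta s}\big).$$
For small $\eta_0$ we have $C'(\delta+\sqrt\eta)\le1/4$. Finally, $C'\sqrt{\eta s}\le s/4+C'^2\eta$. ∎

## 9 Putting it All Together

**Theorem 9.1 (Main Theorem).** Fix $r\ge3$. There are $C_*$ and $\eta_0>0$, with $C_*$ and $1/\eta_0$ bounded by a polynomial in $K/D$, such that the following holds. Let $X\in\mathbb R^n$ be an $(r,K,D)$-instance, let $0\le\eta\le\eta_0$ and let $0<\epsilon<1$. Suppose that we are given these parameters and an $\eta$-corrupted sample of size
$$N\ge C_*\,n^{O(r)}/\epsilon^2 .$$
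Then the Full Algorithm, run with a suitable $\eta'\ge\eta$, takes time polynomial in the size of the input. With probability at least $1-1/(10n^2)$, it returns a subspace $\Lambda$ with
$$\dim\Lambda=\dim\Gamma^\perp,\qquad d(\Lambda,\Gamma^\perp)\le\epsilon+C_*\,\eta\log(1/\eta).$$
The last term is read as zero when $\eta=0$.

*Proof.* First run the algorithm with a parameter $\eta>0$ and $N\ge N_0$, and assume the event of Lemma 5.1. By Theorem 6.1, the projection $P_V$ has rank $m$ and satisfies $\|P_V-P\|\le c_1$ and $\|P_V-P\|_F\le\sqrt n$. Theorem 8.2 then applies to every round by induction. After $t$ rounds the error is at most $2^{-t}\sqrt n+2C_1\delta$. So the final error is at most $(2C_1+1)\delta$.

Now let $\eta_\epsilon$ be the largest number in $(0,\eta_0]$ with $(2C_1+1)\eta_\epsilon\log(1/\eta_\epsilon)\le\epsilon$, and use $\eta'=\max(\eta,\eta_\epsilon)$. The sample is also $\eta'$-corrupted, which gives the stated error. Since $\epsilon\lesssim\eta'\log(1/\eta')$, the stated sample size suffices for Lemma 5.1.

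There are $O(\log N)$ calls to the filter, each with at most $N$ updates. Every other operation is a semidefinite program or a linear algebra computation of size polynomial in $N$. ∎

We close by determining the optimal dependence on $\eta$. An *SQ algorithm with tolerance $\tau$* does not see samples. It submits functions $F:\mathbb R^n\to[-1,1]$ and receives $\mathbb E_\mu F$ to within $\tau$. Here $\mu$ is an unknown distribution within total variation distance $\eta$ of the law of $X$.

**Theorem 9.2.** The following hold for all sufficiently small $\eta>0$. Success probability $2/3$ is understood, and (b) and (c) hold already for $(4,2,3/4)$-instances in even dimension.

(a) Without a bound on running time, error $\lesssim\eta+\epsilon$ is achievable with $n^{O(1)}/\epsilon^2$ samples.

(b) For an absolute $c>0$, no estimator achieves error $c\eta$, whatever the sample size.

(c) For every $a>0$ there are $c_a,\eta_a>0$ such that the following holds for $\eta\le\eta_a$ and large $n$. Every SQ algorithm with tolerance at least $n^{-a}$ and error at most $c_a\eta\log(1/\eta)$ makes $\exp(\Omega(\sqrt n))$ queries.

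Parts (b) and (c) are proved in Appendix A, and part (a) in Appendix B. Part (c) concerns the SQ model only. It is evidence, not proof, that all polynomial-time algorithms need the logarithm.

## Appendix A: Lower Bounds

Let $n=2m$ and $X^0=(\sigma Z_1,Z_2)$. Here $Z_1,Z_2\sim\mathcal N(0,I_m)$, the variable $\sigma^2$ is uniform on $\{1/2,3/2\}$, and all three are independent. Every marginal in the first block has fourth moment $15/4$, so $X^0$ is a $(4,2,3/4)$-instance.

For a unit $v\in\mathbb R^m$, let $X^v$ be obtained by rotating $X^0$ through a small angle $\theta$ in the plane spanned by $(v,0)$ and $(0,v)$. The non-Gaussian subspaces of $X^0$ and $X^v$ are at distance $\sqrt2\sin\theta\ge\theta$.

Condition on $\sigma$ and divide the first block by $\sigma$. Then $X^0$ becomes standard Gaussian. So does $X^v$, except that its covariance on this plane is a matrix $\Sigma_\sigma$ with $\|\Sigma_\sigma-I_2\|\le\theta$. In the basis $(v,0),(0,v)$, this matrix does not depend on $v$.

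*Proof of Theorem 9.2(b).* By Pinsker's inequality, the laws of $X^0$ and $X^v$ are at total variation distance $O(\theta)$. Choose $\theta=\Theta(\eta)$ so that this distance is at most $\eta/10$, and couple the two samples point by point. With probability at least $9/10$ they differ in at most $\eta N$ places, and the adversary can then turn one into the other. So no estimator has error at most $\theta/3$ with probability $2/3$ on both instances. ∎

**Lemma A.1.** Fix $t\ge2$, let $\theta$ be small in terms of $t$, and let $|z|\le\theta$. Let $g_z$ be the density of $\mathcal N(0,1+z)$. There is a density $A_z$ that has the same first $t$ moments as $g_0$ and satisfies
$$\int|A_z-g_z|=O_t\Big(\frac{\theta}{\log(1/\theta)}\Big),\qquad\int\frac{A_z^2}{g_0}\le5 .$$

*Proof.* Choose polynomials $p_0,\dots,p_t$ with $\int_{-1}^1y^ip_j(y)\,dy=\mathbf 1_{i=j}$ for $0\le i,j\le t$. Let $e_j=\int y^j(g_z-g_0)$. Then $e_0=e_1=0$ and $e_j=O_t(\theta)$. With $L^2=\frac12\log(1/\theta)$, put
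$$A_z(y)=g_z(y)-\mathbf 1_{|y|\le L}\sum_{j=2}^te_jL^{-j-1}p_j(y/L).$$
The moments of orders $0,\dots,t$ agree with those of $g_0$. The correction has $L^1$ norm $O_t(\theta/L^2)$ and supremum $O_t(\theta)$. On $[-L,L]$ we have $g_z=\Omega(e^{-L^2})=\Omega(\sqrt\theta)$. Hence $0\le A_z\le2g_z$, and $\int A_z^2/g_0\le4/\sqrt{1-z^2}\le5$. ∎

*Proof of Theorem 9.2(c).* Fix an integer $t>8a+1$, and let $\theta=3c_a\eta\log(1/\eta)$. In the above description of $X^v$, replace $\mathcal N(0,\Sigma_\sigma)$ by the product of two densities from Lemma A.1, taken along the eigenvectors of $\Sigma_\sigma$. Call the resulting law of $(\sigma,x)$ $\mu_v$, and let $\mu_0$ be the law of $(\sigma,X^0)$. For small $c_a$ and $\eta_a$, this replacement moves the law by at most $\eta$ in total variation. We let queries depend on $\sigma$ too, which only helps the algorithm.

Let $R_v=d\mu_v/d\mu_0-1$, and write $x=(x^{(1)},x^{(2)})$. Given $\sigma$, $R_v$ is a fixed function of the pair $(v\cdot x^{(1)}/\sigma,\;v\cdot x^{(2)})$. This function has squared Gaussian $L^2$ norm at most $25$ and no Hermite components of degree at most $t$. Under $\mu_0$, the pairs for $v$ and $v'$ are standard Gaussian with cross-covariance $(v\cdot v')I_2$. Therefore
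$$|\mathbb E_{\mu_0}R_vR_{v'}|\le25\,|v\cdot v'|^t .$$

A random choice gives $\exp(\Omega(\sqrt n))$ unit vectors whose pairwise inner products are at most $m^{-1/4}$ in absolute value. Suppose that a query $F$ has $|\mathbb E_{\mu_v}F-\mathbb E_{\mu_0}F|>n^{-a}$ for $l$ of these vectors. Summing over them with suitable signs gives
$$l^2n^{-2a}\le\mathbb E_{\mu_0}\Big(\sum\pm R_v\Big)^2\le25l+25l^2m^{-t/4}.$$
For large $n$ this forces $l\le50n^{2a}$.

Answer every query by its mean under $\mu_0$. Unless there are $\exp(\Omega(\sqrt n))$ queries, these answers are also legal for $\mu_v$ with probability $1-o(1)$ over a random $v$ in our set. The two target subspaces are at distance at least $\theta$. So the algorithm cannot achieve error $\theta/3$ with probability $2/3$ on all these instances. ∎

## Appendix B: Linear Error with Unlimited Computation

We use a minimum distance estimator [DL88]. Let $R$ be a large constant. Let $\mathcal S$ be the class of functions
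$$\sin\Big(\sum_{i=1}^nL_{b_i}[f_i(v_i\cdot x)]\Big),\qquad|b_i|,|v_i|\le1,\quad f_i=\sum_{d<r}c_{id}\,\phi_R^d,\quad|c_{id}|\le1 .$$

**Lemma B.1.** Let $X$ and $X'$ be $(r,K,D)$-instances, with projections $P,Q$ and $P',Q'$ respectively. Then
$$\min(1,\|Q'P\|_F)\lesssim\sup_{F\in\mathcal S}|\mathbb EF(X)-\mathbb EF(X')| .$$

*Proof.* Assume $Q'P\ne0$. Let $v_i\in\Gamma^\perp$ be orthonormal eigenvectors of $PQ'P$ for its nonzero eigenvalues $\theta_i^2\le1$. Put $s^2=\sum_i\theta_i^2$, which equals $\|Q'P\|_F^2$. If $s^2>2$, discard indices until $s^2\in[1,2]$.

Let $b_i=Q'v_i$. These vectors are orthogonal, with $|b_i|=\theta_i$ and $Pb_i=\theta_i^2v_i$. It follows that the $Qb_i$ are orthogonal too. Write $y_i=v_i\cdot X$. By Lemma 2.3 and (6), we can choose $f_i=\pm\phi_R^{d_i}$ with $\mathbb E[y_if_i(y_i)-f_i'(y_i)]\ge\gamma/2$. Set
$$\Phi(x)=\frac1s\sum_i\big[(b_i\cdot x)f_i(v_i\cdot x)-\theta_i^2f_i'(v_i\cdot x)\big].$$
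Then $\sin(t\Phi)\in\mathcal S$ for $0<t\le1$.

*Under $X$.* We have $\Phi=Y+sW$, where
$$Y=\frac1s\sum_i(Qb_i\cdot X)f_i(y_i),\qquad W=\frac1{s^2}\sum_i\theta_i^2\big(y_if_i(y_i)-f_i'(y_i)\big).$$
Given $PX$, the variable $W$ is fixed and $Y$ is a centered Gaussian with variance $\varsigma^2\lesssim1$. Also $\mathbb EW\ge\gamma/2$ and $\|W\|_3\lesssim1$. Hence, for a constant $C'$,
$$\mathbb E\sin(t\Phi(X))=\mathbb E\big[e^{-t^2\varsigma^2/2}\sin(tsW)\big]\ge ts\gamma/2-C't^3s .$$

*Under $X'$.* Condition on $P'X'$, which fixes $y_i'=v_i\cdot P'X'$. The variables $z_i=b_i\cdot X'/\theta_i$ are independent standard Gaussians. We have $\Phi=\sum_i(\theta_i/s)\xi_i$, where
$$\xi_i=z_if_i(y_i'+\theta_iz_i)-\theta_if_i'(y_i'+\theta_iz_i).$$
Integration by parts gives $\mathbb E\xi_i=0$. The variable $\xi_i^0=z_if_i(y_i')$ is symmetric, and
$$|\xi_i-\xi_i^0|\lesssim\theta_i(1+z_i^2),\qquad|\xi_i|+|\xi_i^0|\lesssim1+|z_i| .$$
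The derivative of $\sin y-y$ is at most $y^2/2$ in absolute value. Comparing $\xi_i$ with $\xi_i^0$ therefore gives $|\mathbb E\sin(\omega\xi_i)|\lesssim|\omega|^3\theta_i$ for every real $\omega$.

For complex numbers in the unit disc, the imaginary part of a product is at most the sum of the imaginary parts, in absolute value. Applying this to the characteristic functions of the $\xi_i$, we get
$$|\mathbb E\sin(t\Phi(X'))|\lesssim t^3s^{-3}\sum_i\theta_i^4\le t^3s .$$
When $t$ is a small constant, the two expectations differ by at least $ts\gamma/4$. ∎

*Proof of Theorem 9.2(a).* The class $\mathcal S$ has $O(n^2+nr)$ parameters. After rescaling them, Fact 2.5 applies with $U(x)\lesssim n^{O(1)}(1+|x|^2)$. Corruption changes each sample average by at most $2\eta$. So with $n^{O(1)}/\epsilon^2$ samples and probability at least $2/3$,
$$\sup_{F\in\mathcal S}\Big|\frac1N\sum_jF(x_j)-\mathbb EF(X)\Big|\lesssim\eta+\epsilon .$$

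Choose an $(r,K,D)$-instance $X'$ that minimizes this supremum to within $\epsilon$ when it is put in place of $X$. Output its non-Gaussian subspace. Apply Lemma B.1 to $(X,X')$ and to $(X',X)$. If $\eta+\epsilon$ is below a small constant, we obtain
$$\|P-P'\|_F^2=\|Q'P\|_F^2+\|QP'\|_F^2\lesssim(\eta+\epsilon)^2 .$$
A larger $\epsilon$ can be replaced by a small constant, which changes the sample size by a constant factor. ∎
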